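# Ex-Post zCDP Accounting Loses Only a Constant Factor in δ on Concave Privacy Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In accuracy-first differential privacy, the reported privacy bound depends on the noise level at which the analyst stops. Räisä, Koskela and Honkela analyse the Brownian mechanism in this setting with ex-post Rényi differential privacy, and expect the conversion to an $(\epsilon,\delta)$ guarantee to be lossy. We bound this loss from both sides. Fix a curve that maps the final noise precision to the reported $\epsilon$. We compare the true $\delta$ of the Brownian mechanism, in the worst case over stopping rules, with the best $\delta$ that follows from its Rényi bounds at all orders (ex-post zCDP). On concave curves, the ratio is at most a universal constant. More is true in the limit where $\delta$ is small and the concave curve stays many standard deviations above the mean privacy loss. There we find the true $\delta$ to first order, as an explicit integral, and show that the worst-case ratio lies between $7/6$ and $\sqrt2$. Concavity cannot be dropped: on some increasing curves the true $\delta$ is arbitrarily close to 0, while the Rényi bounds imply only a $\delta$ arbitrarily close to 1.

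## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) normally fixes the privacy bound before the data is used. In the accuracy-first perspective (Ligett et al., 2017), the analyst lowers the noise until the result is useful, and the bound is reported afterwards. For Gaussian noise, this is done with the Brownian mechanism (Whitehouse et al., 2022). Räisä et al. (2026) prove that it satisfies an ex-post version of Rényi DP (RDP; Mironov, 2017) at every order, and convert these bounds to an $(\epsilon,\delta)$ guarantee.

However, conversions from RDP discard information, even for a single Gaussian release (Zhu et al., 2022). Räisä et al. expect the same to happen ex post, and give this as a reason to look for finer definitions such as ex-post Gaussian DP. Their Figure 1 compares three upper bounds for the Brownian mechanism. Without a lower bound, one cannot tell how much a finer analysis could gain.

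To make the question precise, fix a *privacy curve* $\epsilon(t)$, the bound reported when the final noise precision is $t$. Let $\delta_{\mathrm B}$ be the smallest $\delta$ that is valid for the Brownian mechanism under every stopping rule. Let $\delta_{\mathrm Z}$ be the smallest $\delta$ that is valid for all mechanisms obeying the same Rényi bounds at all orders. Then $\delta_{\mathrm Z}/\delta_{\mathrm B}$ is the most that any new definition or accountant can gain over Rényi accounting on that curve.

Concave curves are the natural case: one Rényi order gives a linear curve, and a minimum over orders gives a concave one. We write $z_0$ for the smallest number of standard deviations by which the curve exceeds the mean privacy loss.

**Contributions**

1. We determine $\delta_{\mathrm B}$ up to a factor $1+o(1)$, uniformly over concave curves, as $z_0\to\infty$ and $\delta_{\mathrm B}\to0$. See Section 3.
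2. We prove that $\delta_{\mathrm Z}\le(\sqrt2+o(1))\,\delta_{\mathrm B}$ in the same limit. We also prove $\delta_{\mathrm Z}\le C\delta_{\mathrm B}$ for all concave curves, with a universal constant $C$. See Section 4.
3. We show that the conversion is lossy even on concave curves: $\sqrt2$ cannot be replaced by $7/6$. See Section 5.
4. We construct increasing curves with $\delta_{\mathrm B}$ arbitrarily close to 0 and $\delta_{\mathrm Z}$ arbitrarily close to 1, also in Section 5.

*Table 1: The worst-case loss of Rényi accounting.*

| Curves | Worst case of $\delta_{\mathrm Z}/\delta_{\mathrm B}$ | Source |
|---|---|---|
| Concave, $z_0\to\infty$, $\delta_{\mathrm B}\to0$ | between $7/6$ and $\sqrt2$ | Theorems 4.1 and 5.1 |
| All concave | finite | Theorem 4.3 |
| All increasing | infinite | Theorem 5.2 |

### 1.1 Related Work

The closest works on privacy are Whitehouse et al. (2022), Ghazi et al. (2025) and Räisä et al. (2026), which give upper bounds on $\delta$ for particular curves. Rogers et al. (2016) prove an iterated-logarithm lower bound for privacy odometers, and Taylor et al. (2026) compare odometers that use different information. These two works concern tail bounds on the privacy loss. Conversions from RDP at a fixed budget are studied by Balle et al. (2020), Canonne et al. (2020), Asoodeh et al. (2021), Riess et al. (2026) and Chen et al. (2026). We know of no earlier two-sided comparison of ex-post Rényi accounting with the true $\delta$.

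Our tools come from sequential analysis. The method of mixtures (Robbins and Siegmund, 1970) starts from a measure on Rényi orders and produces a boundary that cannot be uniformly lowered (Howard et al., 2021). We need the opposite direction, from a given curve to a nearly optimal mixture. Darling and Robbins (1968) and Howard et al. (2021, Theorem 3) give upper bounds for a given boundary, and Lerche (1986) discusses the inverse problem for the method of images.

Our integral for $\delta_{\mathrm B}$ is a weighted form of the integral in Kolmogorov's test, and is related to the tangent approximation (Strassen, 1967; Lerche, 1986). Its upper bound adapts the early exercise representation of American options (Carr et al., 1992). Its lower bound uses the first-passage identity of Fortet (1943).

## 2 Background

**Common Notations.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $p_t$ for the $\mathcal N(0,t)$ density. $W$ is a standard Brownian motion. For $\lambda>0$, let

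$$\kappa(\lambda)=\frac{\lambda^\lambda}{(1+\lambda)^{1+\lambda}},\qquad y_\lambda=\ln(1+1/\lambda).$$

Maximising $(1-e^{-y})e^{-\lambda y}$ over $y$ gives the inequality of Canonne et al. (2020):

$$(1-e^{-y})_+\le\kappa(\lambda)e^{\lambda y},\quad\text{with equality at } y=y_\lambda. \tag{1}$$

The function $\kappa$ is decreasing, $\kappa(\lambda)\le1/(1+\lambda)$, and $|d\ln\kappa/d\ln\lambda|=\lambda y_\lambda\le1$.

### 2.1 Ex-Post Privacy

For neighbouring datasets $X\sim X'$, let $P$ and $Q$ be the laws of the whole output, including the reported bound. Let $L=\ln(dP/dQ)$.

**Definition 2.1** (Ghazi et al., 2025). A mechanism reporting $\epsilon$ is *$\delta$-approximately ex-post private* if $P(A)\le\mathbb E_Q[e^\epsilon\mathbb I_A]+\delta$ for all $X\sim X'$ and all events $A$. Equivalently, $\mathbb E_P(1-e^{\epsilon-L})_+\le\delta$.

The next definition is the ex-post form of zero-concentrated DP (zCDP; Bun and Steinke, 2016). It asks for ex-post RDP with bound $\alpha\rho$ at every order $\alpha=1+\lambda$. We put $t=2\rho$.

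**Definition 2.2** (Räisä et al., 2026, Definition D.2 with $\xi=0$). A mechanism reporting $t>0$ is *ex-post zCDP* if, for all $X\sim X'$ and $\lambda>0$,

$$\mathbb E_P\,e^{\lambda x-\lambda^2t/2}\le1,\qquad\text{where } x=L-t/2. \tag{2}$$

Let $f$ have $\ell_2$-sensitivity $\Delta$, and let $B$ be a standard multivariate Brownian motion. The *Brownian mechanism* releases $f(X)+B_{\Delta^2/t_i}$ at finitely many adaptively chosen precisions $t_1\le t_2\le\cdots$. Repeating a precision amounts to stopping. The mechanism is ex-post zCDP when it reports its final precision (Räisä et al., 2026, Corollary 5.3).

### 2.2 Privacy Curves

A *privacy curve* is a continuous function $\epsilon\colon(0,\infty)\to[0,\infty)$. A Gaussian release at precision $t$ has worst-case privacy loss $\mathcal N(t/2,t)$, so we centre the curve and define

$$\psi(t)=\epsilon(t)-t/2,\qquad g(x,t)=(1-e^{\psi(t)-x})_+.$$

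**Definition 2.3.** $\delta_{\mathrm B}$ is the smallest $\delta$ for which the Brownian mechanism, reporting $\epsilon(t)$ at its final precision $t$, satisfies Definition 2.1 for every $f$, number of releases and rule for choosing precisions. $\delta_{\mathrm Z}$ is the smallest $\delta$ for which every ex-post zCDP mechanism does so when it reports $\epsilon(t)$.

Thus $\delta_{\mathrm Z}=\sup\mathbb E_P\,g(x,t)$ over ex-post zCDP mechanisms and neighbours, and $\delta_{\mathrm B}\le\delta_{\mathrm Z}\le1$. We also write

$$z(t)=\psi(t)/\sqrt t,\qquad \lambda(t)=\psi(t)/t,\qquad z_0=\inf_{t>0}z(t).$$

If the curve is concave and $z_0>0$, then $\psi$ is nondecreasing and $\lambda(t)$ is nonincreasing.

## 3 The True Privacy of the Brownian Mechanism

In this section, we compute $\delta_{\mathrm B}$. The main text gives proof ideas, and Appendix A gives complete proofs of all results. We first reduce the problem to optimal stopping.

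**Lemma 3.1.** *For every privacy curve, $\delta_{\mathrm B}=\sup_\tau\mathbb E[g(W_\tau,\tau);\tau<\infty]$. The supremum is over positive stopping times of any filtration in which $W$ is a Brownian motion.*

This gives a bound that can be evaluated with one numerical integration. Here $\epsilon'$ is the right derivative.

**Theorem 3.2.** *If the curve is concave and $z(t)\to\infty$ as $t\to\infty$, then*

$$\delta_{\mathrm B}\le I:=\int_0^\infty\epsilon'(t)\,e^{\epsilon(t)}\,\bar\Phi\!\left(\frac{\epsilon(t)+t/2+y_{2\epsilon'(t)-1}}{\sqrt t}\right)dt.$$

*Proof idea.* At each time, bound the payoff by the value of the stopping problem for the tangent line. Concavity gives a favourable sign to the change of tangent.

The main result of this section identifies $\delta_{\mathrm B}$ to first order. For $z_0>0$, define

$$J=\int_0^\infty j(t)\,\frac{dt}t,\qquad j(t)=\tfrac12\,\kappa(\lambda(t))\,z(t)\,\varphi(z(t)).$$

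**Theorem 3.3.** *For every $\eta\in(0,1)$ there are $z_*<\infty$ and $\delta_*>0$ such that every concave curve with $z_0\ge z_*$ satisfies:*

*(a) $\delta_{\mathrm B}\le(1+\eta)J$;*

*(b) $\delta_{\mathrm B}\ge(1-\eta)J$, provided that $\delta_{\mathrm B}\le\delta_*$.*

*Proof idea.* Almost all of $J$ comes from times at which $\psi$ has slope close to $\lambda(t)/2$. At those times the integrands of $I$ and $J$ nearly agree. For (b), the analyst stops on hitting $\psi(t)+y_{\lambda(t)}$. A path that is on this barrier at such a time is unlikely to have hit it much earlier.

No smoothness is assumed, so the theorem covers minima over Rényi orders.

**Corollary 3.4.** *Let $\mathcal A\subset(1,\infty)$ be a fixed finite nonempty set, and let $\epsilon(t)=\min_{\alpha\in\mathcal A}\big[\alpha t/2+\ln(1/\delta)/(\alpha-1)\big]$. Then $\delta_{\mathrm B}/\delta\to\sum_{\alpha\in\mathcal A}\kappa(\alpha-1)$ as $\delta\to0$.*

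Räisä et al. (2026, Appendix E) argue that a minimum of converted ex-post bounds is valid because each of them is. The corollary shows that this step fails in general: the limit is about $1.30$ for $\mathcal A=\{1.1,1.2\}$. It does not show that the numbers in their experiment are wrong.

## 4 Rényi Accounting on Concave Curves

Next, we show that a concave curve that is valid for the Brownian mechanism is almost valid for every ex-post zCDP mechanism.

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are $z_*<\infty$ and $\delta_*>0$ such that every concave curve with $z_0\ge z_*$ has $\delta_{\mathrm Z}\le(\sqrt2+\eta)J$. If also $\delta_{\mathrm B}\le\delta_*$, then*

$$\delta_{\mathrm Z}\le(\sqrt2+\eta)\,\delta_{\mathrm B}.$$

*Proof idea.* Average (2) over orders, giving weight $j(u)\,du/u$ to the order $1+\lambda(u)$. At each time, the average can only decrease when the curve is replaced locally by its tangent. For a line, a Gaussian integral shows that it is at least $(1/\sqrt2-o(1))\,g$.

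The loss can also be paid in $\epsilon$.

**Corollary 4.2.** *There are $z_*<\infty$ and $\delta_*>0$ with the following property. If a concave curve has $z_0\ge z_*$ and $\delta_{\mathrm B}\le\delta_*$, then every ex-post zCDP mechanism is $\delta_{\mathrm B}$-approximately ex-post private when it reports $\big(1+\frac1{2z_0^2}\big)\epsilon(t)$.*

With a larger constant, both side conditions can be removed.

**Theorem 4.3.** *There is a universal constant $C$ such that $\delta_{\mathrm Z}\le C\delta_{\mathrm B}$ for every concave privacy curve.*

*Proof idea.* Raising the curve by $O(\delta_{\mathrm B})$ makes $z_0$ large, and changes $\delta_{\mathrm Z}$ by only $O(\delta_{\mathrm B})$.

## 5 Curves on Which Rényi Accounting Is Lossy

The examples in this section construct ex-post zCDP mechanisms. They therefore apply to every conversion formula, not only to the one used in Section 4.

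**Theorem 5.1.** *There is a sequence of concave curves with $z_0\to\infty$, $\delta_{\mathrm B}\to0$ and $\liminf\delta_{\mathrm Z}/\delta_{\mathrm B}>7/6$.*

*Proof idea.* Take a minimum of many evenly spaced lines. A Brownian path that crosses one line often crosses its neighbour too, and is counted only once. A mechanism with one rare outcome per line loses less to this overlap.

**Theorem 5.2.** *For every $\eta\in(0,1/4)$ there is an increasing privacy curve with $\delta_{\mathrm B}\le\eta$ and $\delta_{\mathrm Z}\ge1-4\eta$.*

*Proof idea.* Take a staircase whose corners are far apart and lie $z$ standard deviations above the mean. Each corner contributes $O(e^{-z^2/2}/z)$ to $\delta_{\mathrm B}$, while (2) allows a contribution of order $e^{-z^2/2}$.

## 6 Discussion and Conclusion

**Limitations.** We do not determine the best constant in $[7/6,\sqrt2]$. We also do not optimise $z_*$, $\delta_*$ or $C$, so Theorem 3.2 is the result to use for numerical values. The quantity $\delta_{\mathrm B}$ is a worst case over stopping rules, and a fixed coarse list of noise levels can have a smaller $\delta$. Our curves depend on the output only through the final precision.

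**Conclusion.** The conversion from ex-post Rényi bounds is lossy, as Räisä et al. expected, and the size of the loss depends on the shape of the curve. On concave curves, no finer definition can improve the $\delta$ of the Brownian mechanism by more than a constant factor. In the limit of Theorem 4.1, that factor is at most $\sqrt2$. On staircase curves, a finer analysis can turn a vacuous guarantee into a strong one.

## Appendix A: Missing Proofs

### A.1 Preliminary Lemmas

**Proof of Lemma 3.1.** *Upper bound.* Fix $X\sim X'$ and put $v=(f(X)-f(X'))/\Delta$, so that $\|v\|\le1$. Let $\hat s_t$ be the release at precision $t$, and let $S_t=t(\hat s_t-f(X'))/\Delta$. By time inversion, $S$ is a Brownian motion with drift $v$ under $X$ and drift $0$ under $X'$.

We can realise it as $S=vS'+Z$. Here $S'$ is a scalar Brownian motion with drift $1$ under $X$ and $0$ under $X'$, and $Z$ is an independent Brownian motion with covariance $\mathrm{Id}-vv^\top$.

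The final precision $\tau$ is a finite stopping time of the filtration generated by $S'$, $Z$ and the analyst's coins. The output is $\mathcal F_\tau$-measurable. By Girsanov's theorem, the log-likelihood ratio on $\mathcal F_\tau$ is $W_\tau+\tau/2$, where $W_t=S'_t-t$. So every output event $A$ satisfies

$$P(A)-\mathbb E_Q[e^{\epsilon(\tau)}\mathbb I_A]=\mathbb E_P[(1-e^{\psi(\tau)-W_\tau})\mathbb I_A]\le\mathbb E_P\,g(W_\tau,\tau).$$

*Lower bound.* Take a scalar $f$ with $v=1$. Then $W_t$ is a function of $\hat s_t$, and the privacy loss of the output is exactly $W+t/2$ at the final precision.

Given a stopping time $\tau$, let $\tau_n=\min(n,\lceil n\tau\rceil/n)$. By Fatou's lemma,

$$\liminf_n\mathbb E\,g(W_{\tau_n},\tau_n)\ge\mathbb E[g(W_\tau,\tau);\tau<\infty].$$

Backward induction on the grid $\{1/n,2/n,\dots,n\}$ gives a rule that is at least as good as $\tau_n$ and uses only the current value and time. The Brownian mechanism can follow this rule. ∎

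Fix $h\in(0,1/10]$. Call a time $t$ *balanced* if $z(t')\ge(1-h^2)z(t)$ for both $t'=(1\pm h)t$.

**Lemma A.1.** *Let the curve be concave with $z_0\ge1$.*

*(i) Unbalanced times contribute at most $8e^{-h^2z_0^2/2}J$ to $J$.*

*(ii) If $t$ is balanced, then $\psi'(t)\le(1+4h)\lambda(t)/2$, and $\psi(t)-\psi(u)\ge(1-4h)\lambda(t)(t-u)/2$ for all $u<t$.*

*(iii) If $t$ is balanced and $u\le(1-h)t$, then $\lambda(t)\le(1-h/5)\lambda(u)$.*

*Proof.* (i) Suppose that $z(t')<(1-h^2)z(t)$. The function $z\varphi(z)$ decreases on $[1,\infty)$, so comparing through the value $(1-h^2)z(t)$ gives

$$z(t)\varphi(z(t))\le2e^{-h^2z_0^2/2}\,z(t')\varphi(z(t')).$$

Also $\lambda(t')/\lambda(t)\le1/(1-h)$, so $\kappa(\lambda(t))\le2\kappa(\lambda(t'))$. Hence $j(t)\le4e^{-h^2z_0^2/2}j(t')$. Integrate for each of the two signs, using the scale invariance of $dt/t$.

(ii) We have $\psi((1\pm h)t)\ge(1-h^2)\sqrt{1\pm h}\,\psi(t)\ge(1\pm h/2-2h^2)\psi(t)$. By concavity, $\psi'(t)$ is at most the slope of the chord over $[(1-h)t,t]$. The chord over $[u,t]$ is at least as steep as the chord over $[t,(1+h)t]$.

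(iii) We have $\lambda(u)\ge\lambda((1-h)t)\ge(1+h)\sqrt{1-h}\,\lambda(t)\ge(1+h/4)\lambda(t)$, and $1/(1+h/4)\le1-h/5$. ∎

**Lemma A.2.** *Let $x_k\ge0$, $t_k>0$ and $q_k>0$ for $k=1,\dots,n$. Put $A(\lambda)=\sum_kq_ke^{\lambda x_k-\lambda^2t_k/2}$. If $\sup_{\lambda\ge0}A(\lambda)<1$, then $\delta_{\mathrm Z}\ge\sum_kq_k\,g(x_k,t_k)$.*

*Proof.* Define two laws on $\{1,\dots,n,\bot\}$ by $P(k)=q_k$ and $Q(k)=q_ke^{-x_k-t_k/2}$, with the remaining mass on $\bot$. Then $Q(\bot)\ge P(\bot)=1-A(0)>0$. The mechanism uses $P$ on one dataset and $Q$ on all others. It reports $t_k$ on outcome $k$, and a large number $T$ on $\bot$.

For the pair $(P,Q)$, the left side of (2) is at most $A(\lambda)+P(\bot)e^{-\lambda T/2}$. There are $c>0$ and $\zeta\in(0,1)$ such that $A(\lambda)\le\min(A(0)+c\lambda,\,1-\zeta)$ for all $\lambda\ge0$. Let $\lambda_0=2\ln(1/\zeta)/T$.

- For $\lambda\ge\lambda_0$, the second term is at most $\zeta$, so (2) holds.
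- For $\lambda\le\lambda_0$, concavity gives $1-e^{-\lambda T/2}\ge(1-\zeta)\lambda/\lambda_0$. So (2) holds once $P(\bot)(1-\zeta)\ge c\lambda_0$, which is true for large $T$.

For the pair $(Q,P)$ and large $T$, the privacy loss is at most $t/2$ on every outcome, so (2) holds. The mechanism is therefore ex-post zCDP, and $\mathbb E_P\,g\ge\sum_kq_kg(x_k,t_k)$. ∎

### A.2 The True Privacy of the Brownian Mechanism

**Proof of Theorem 3.2.** For $\mu>0$, define

$$F_\mu(y)=\begin{cases}\kappa(\mu)e^{\mu y},&y\le y_\mu,\\ 1-e^{-y},&y>y_\mu,\end{cases}\qquad f_\mu(y)=\tfrac12(1+\mu)e^{-y}\,\mathbb I_{y>y_\mu}.$$

The function $F_\mu$ is increasing, $C^1$ and piecewise $C^2$. By (1) and direct differentiation,

$$(1-e^{-y})_+\le F_\mu(y)\le e^{\mu y},\qquad\tfrac12F_\mu''-\tfrac\mu2F_\mu'=-f_\mu\quad(y\ne y_\mu).$$

It is nonincreasing in $\mu$, because $\partial_\mu\ln F_\mu(y)=y-y_\mu\le0$ on the first piece.

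Put $Y_t=W_t-\psi(t)$ and $\mu(t)=2\psi'(t)$. The function $\mu(t)$ is positive, nonincreasing and right-continuous. We claim that, for every $s>0$, the process

$$F_{\mu(t)}(Y_t)+\int_s^tf_{\mu(u)}(Y_u)\,du,\qquad t\ge s,$$

is a submartingale.

Partition time, and freeze $\mu$ at the left end of each interval. By Itô's formula, the drift of $F_\mu(Y_u)$ on that interval is

$$-f_\mu(Y_u)+(\mu/2-\psi'(u))F_\mu'(Y_u)\ge-f_\mu(Y_u).$$

Updating $\mu$ at the end of the interval can only increase $F$. Since $f_\mu\le\mu/2$, refining the partition proves the claim by bounded convergence.

A Gaussian integral gives $\int_0^\infty\mathbb Ef_{\mu(t)}(Y_t)\,dt=I$. Optional stopping then gives, for every stopping time $\tau$,

$$\mathbb E[g(W_\tau,\tau);s\le\tau\le T]\le\mathbb EF_{\mu(T)}(Y_T)+I.$$

Since $z(t)\to\infty$, there are arbitrarily large $T$ with $z'(T)\ge0$, that is, with $\mu(T)\ge\lambda(T)$. For these $T$,

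$$\mathbb EF_{\mu(T)}(Y_T)\le\mathbb Ee^{\lambda(T)Y_T}=e^{-z(T)^2/2}\to0.$$

Let $T\to\infty$ along them, let $s\to0$, and apply Lemma 3.1. ∎

In the next proofs, $o(1)$ tends to $0$ as $z_0\to\infty$. This is uniform over curves and times, with the parameters $h$, $K$ and $R$ fixed.

**Proof of Theorem 3.3(a).** We may assume $J<\infty$. Then $z(t)\to\infty$. Otherwise there would be $M<\infty$ and infinitely many disjoint intervals $[t,2t]\subset[1,\infty)$ on which $z_0\le z\le M$. Since $\kappa(\lambda(t))\ge\kappa(\lambda(1))$ there, each would contribute a fixed positive amount to $J$. So Theorem 3.2 applies.

Fix $t$, write $\lambda=\lambda(t)$ and $\mu=\mu(t)$, and let $\theta=\mu/\lambda\in(0,2]$. Using $p_t(\psi(t)+y)\le p_t(\psi(t))e^{-\lambda y}$,

$$\mathbb Ef_\mu(Y_t)\le\frac\mu2\,\frac{p_t(\psi(t))}{1+\lambda}\Big(\frac\mu{1+\mu}\Big)^\lambda=\theta\Big(1+\frac{\theta-1}{1+\theta\lambda}\Big)^\lambda\,\frac{j(t)}t\le\max(1,\theta e^{\theta-1})\,\frac{j(t)}t.$$

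At balanced times, $\theta\le1+4h$. Lemma A.1 therefore gives

$$I\le\big[(1+4h)e^{4h}+16e\cdot e^{-h^2z_0^2/2}\big]J.$$

Choose $h$ small and then $z_*$ large. ∎

**Proof of Theorem 3.3(b).** Replacing $\psi$ by $\psi+(1+t)/n$ makes $J$ finite and $\lambda(0+)=\infty$. It does not increase $\delta_{\mathrm B}$ or decrease $z_0$. By Fatou's lemma as $n\to\infty$, it suffices to treat curves with these two properties.

Write $\delta=\delta_{\mathrm B}>0$. Fix $K\ge1$, and assume $K\delta\le1/2$. The function $\gamma(t)=1/(1+\lambda(t))$ is nondecreasing. Let $t_0=\inf\{t:\gamma(t)\ge K\delta\}\in(0,\infty]$.

*Step 1: early times.* For $t<t_0$ we have $\lambda(t)\ge\Lambda:=1/(2K\delta)$, so $z(t)\ge\max(z_0,\Lambda\sqrt t)$. Using $\kappa(\lambda)\le1/\lambda$ and substituting $v=\sqrt t$,

$$\int_0^{t_0}j(t)\frac{dt}t\le\int_0^\infty\varphi(\max(z_0,\Lambda v))\,dv=2K\delta\big(z_0\varphi(z_0)+\bar\Phi(z_0)\big)=o(1)\,\delta. \tag{3}$$

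If $t_0=\infty$, we are done. Assume $t_0<\infty$.

*Step 2: the stopping rule.* Let $y(t)=y_{\lambda(t)}$, which is nondecreasing and at most $1/\lambda(t)$. Define

$$m(t)=\psi(t)+y(t),\qquad\tau=\inf\{t\ge t_0:W_t=m(t)\}.$$

The payoff at $\tau$ is $\gamma(\tau)\ge K\delta$. By Lemma 3.1,

$$\mathbb E[\gamma(\tau);\tau<\infty]\le\delta,\qquad\Pr(\tau<\infty)\le1/K. \tag{4}$$

Fix a balanced $t>t_0$, and let $\Pr^t$ be the law of the Brownian bridge from $0$ to $m(t)$ on $[0,t]$. By the strong Markov property, for $A\in\mathcal F_\tau$,

$$\Pr{}^t(A\cap\{\tau<t\})=\mathbb E\left[\frac{p_{t-\tau}(m(t)-m(\tau))}{p_t(m(t))};\,A\cap\{\tau<t\}\right]. \tag{5}$$

The function $m$ is locally Lipschitz. So the law of the iterated logarithm for the time-reversed bridge gives $\Pr^t(\tau<t)=1$.

*Step 3: the bridge rarely hits the barrier early.* We show that

$$\Pr{}^t(\tau\le(1-h)t)\le\zeta:=\frac{e^4}{K\sqrt h}+o(1). \tag{6}$$

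Note that $m(t)/t\le(1+z_0^{-2})\lambda(t)\le2\lambda(t)$. We split the event in (6) into two parts.

First suppose that $\lambda(t)\psi(\tau)\le1$. Then $m(\tau)\le2/\lambda(t)$, and the ratio in (5) is at most

$$h^{-1/2}\exp(m(t)m(\tau)/t)\le e^4h^{-1/2}.$$

By (4), this part contributes at most $e^4/(K\sqrt h)$.

Next suppose that $\lambda(t)\psi(\tau)>1$. Under $\Pr^t$, the process $\beta_u=W_u-u\,m(t)/t$ is a standard bridge on $[0,t]$. By Lemma A.1(iii), for $z_0^2\ge30/h$,

$$\beta_\tau\ge\psi(\tau)\big[1-(1+z_0^{-2})(1-h/5)\big]\ge h\psi(\tau)/6.$$

Let $v_i=2^{-i}(1-h)t$ for $i\ge0$. If $\tau\in[v_i/2,v_i]$, then $\lambda(t)\psi(v_i)>1$, and concavity gives $\max_{u\le v_i}\beta_u\ge h\psi(v_i)/12$.

Write $\beta_u=(1-u/t)B_{ut/(t-u)}$ for a Brownian motion $B$. On the last event, $B$ reaches $h\psi(v_i)/12$ by time $v_i/h$. This has probability at most $\exp(-h^3z(v_i)^2/288)$.

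Put $r_i=\lambda(t)\sqrt{v_i}$. Then $z(v_i)=\lambda(v_i)\sqrt{v_i}\ge r_i$, and $\lambda(t)\psi(v_i)>1$ says that $z(v_i)>1/r_i$. The numbers $r_i^2$ form a geometric sequence with ratio $1/2$. So this part contributes at most

$$2\sum_{l\ge0}\exp\big(-h^3\max(z_0^2,2^l)/288\big)=o(1).$$

This proves (6).

*Step 4: integration.* By (5) and (6), every balanced $t>t_0$ satisfies

$$(1-\zeta)\,p_t(m(t))\le\mathbb E\big[p_{t-\tau}(m(t)-m(\tau));\,(1-h)t<\tau<t\big].$$

Multiply by $\gamma(t)\lambda(t)/2$ and integrate over these $t$.

On the left, $\gamma(t)e^{-\lambda(t)y(t)}=\kappa(\lambda(t))$ and $y(t)^2/t\le z_0^{-2}$. Hence

$$\tfrac12\gamma(t)\lambda(t)\,p_t(m(t))\ge e^{-1/(2z_0^2)}\,j(t)/t.$$

On the right, $\gamma(t)\lambda(t)\le\gamma(\tau)\lambda(\tau)$ and $\lambda(t)\ge(1-h)\lambda(\tau)$. By Lemma A.1(ii),

$$m(t)-m(\tau)\ge c\,(t-\tau),\qquad c=(1-4h)(1-h)\lambda(\tau)/2.$$

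Since $\int_0^\infty p_r(cr)\,dr=1/c$, the bound (4) gives, whenever $\zeta<1$,

$$(1-\zeta)e^{-1/(2z_0^2)}\int_{t>t_0,\ t\text{ balanced}}j(t)\frac{dt}t\le\frac{\delta}{(1-4h)(1-h)}.$$

Combine this with (3) and Lemma A.1(i). Choose $h$ small, then $K$ large, then $z_*$ large, and set $\delta_*=1/(2K)$. ∎

Two later proofs use the following identity. If $t_\lambda=z^2/\lambda^2$, then

$$\frac1{\sqrt t}\Big(\frac{\lambda t}2+\frac{z^2}{2\lambda}\Big)=z\cosh\Big(\frac12\ln\frac t{t_\lambda}\Big). \tag{7}$$

**Proof of Corollary 3.4.** Let $\lambda$ range over the values $\alpha-1$, and put $z^2=2\ln(1/\delta)$. The function $\psi$ is the minimum of the lines in (7), and $z_0=z$. By (1),

$$g(x,t)\le\delta\sum_\lambda\kappa(\lambda)e^{\lambda x-\lambda^2t/2}.$$

So (2) gives $\delta_{\mathrm B}\le\delta_{\mathrm Z}\le\delta\sum_\lambda\kappa(\lambda)$.

Conversely, consider the windows $t=t_\lambda e^{2r/z}$ with $|r|\le R$. For small $\delta$ they are disjoint, and on each one the corresponding line is the minimum. By (7), the window of $\lambda$ contributes $(1+o(1))\,\delta\kappa(\lambda)\int_{-R}^R\varphi$ to $J$. Apply Theorem 3.3(b) and let $R\to\infty$. ∎

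### A.3 Rényi Accounting on Concave Curves

**Proof of Theorem 4.1.** Assume $J<\infty$, and define

$$H(x,t)=\int_0^\infty e^{\lambda(u)x-\lambda(u)^2t/2}\,j(u)\frac{du}u.$$

By (2) and Tonelli's theorem, $\mathbb E_PH(x,t)\le J$ for every ex-post zCDP mechanism. Applying (1) with $y=x-\psi(t)$ under the integral gives $H(x,t)\ge g(x,t)G(t)$, where

$$G(t)=\frac12\int_0^\infty e^{\lambda(u)\psi(t)-\lambda(u)^2t/2}\,z(u)\varphi(z(u))\frac{du}u.$$

It suffices to show that $G(t)\ge1/\sqrt2-o(1)$. The second claim then follows from Theorem 3.3(b).

Replacing $\psi(u)$ by $\psi(tu)/\sqrt t$, we may take $t=1$. Write $z=\psi(1)\ge z_0$. With $v=\psi(u)$, the integrand with respect to $du/u$ is

$$\frac1{2\sqrt{2\pi}}\,\frac v{\sqrt u}\,\exp\Big(\frac{vz}u-\frac{v^2}{2u^2}-\frac{v^2}{2u}\Big).$$

Restrict to $u\in[1/2,2]$. Concavity and monotonicity give $v\ge z\min(1,u)$. On this range of $v$, the logarithmic derivative of the integrand in $v$ is

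$$\frac1v+\frac zu-\frac{v(1+u)}{u^2}\le\frac2z-\frac z4,$$

which is negative for $z\ge3$. We may therefore replace $v$ by the larger value $a+bu$, where $a+bu$ is a supporting line of $\psi$ at $1$. Here $a,b\ge0$ and $a+b=z$. The exponent becomes

$$E=-\tfrac12\big[a^2(u^{-2}-u^{-1})+b^2(u-1)\big].$$

Put $u=e^{r/z}$ with $|r|\le R$, and let $w=a-b\in[-z,z]$. We have $a^2-b^2=zw$ and $3a^2+b^2=z^2+zw+w^2$. Taylor expansion gives

$$E=\frac{wr}2-\frac{(z^2+zw+w^2)r^2}{4z^2}+o(1)\ge\frac{wr}2-\frac{r^2}4-\frac{|wr|}2\cdot\frac Rz-o(1).$$

Also $v/\sqrt u\ge(1-o(1))z$ and $du/u=dr/z$. Pairing $r$ with $-r$,

$$G(1)\ge\frac{1-o(1)}{2\sqrt{2\pi}}\int_{-R}^Re^{-r^2/4}\cosh\Big(\frac{wr}2\Big)e^{-\frac{|wr|}2\cdot\frac Rz}\,dr.$$

As $\theta\to0$, we have $\inf_{s\ge0}\cosh(s)e^{-\theta s}\to1$. Hence, uniformly in $w$,

$$G(1)\ge\frac{1-o(1)}{2\sqrt{2\pi}}\int_{-R}^Re^{-r^2/4}\,dr.$$

The integral tends to $2\sqrt\pi$ as $R\to\infty$, which gives $1/\sqrt2$. ∎

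**Proof of Corollary 4.2.** Let $c=1+1/(2z_0^2)$. Then $c\,\epsilon(t)\ge t/2+c\psi(t)$. Since $\kappa$ is decreasing and $\varphi(cz)\le e^{-1/2}\varphi(z)$ for $z\ge z_0$, we have $J(c\psi)\le ce^{-1/2}J(\psi)$. Apply Theorem 4.1 to $c\psi$ and Theorem 3.3(b) to $\psi$, and use $\sqrt2\,e^{-1/2}<1$. ∎

**Proof of Theorem 4.3.** Take $z_*>0$ and $\delta_*$ from Theorem 4.1 with $\sqrt2+\eta=2$. Let $c=\bar\Phi(z_*+1)$ and $\delta=\delta_{\mathrm B}$. If $\delta>\min(\delta_*,c/2)$, the claim follows from $\delta_{\mathrm Z}\le1$. Assume the opposite.

Suppose that $\psi(t)<z_*\sqrt t$. Stopping at the fixed time $t$ gives $\delta\ge c(1-e^{-\sqrt t})$, so $\sqrt t\le2\delta/c$.

In particular, the concave function $\psi$ tends to infinity, so it is nondecreasing. Hence $\psi\ge\psi(0+)=\epsilon(0+)\ge0$. It follows that $\psi_1=\psi+2z_*\delta/c$ satisfies $\psi_1(t)\ge z_*\sqrt t$ for all $t$.

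The payoff $g$ is 1-Lipschitz in $\psi(t)$, and $\delta_{\mathrm B}(\psi_1)\le\delta$. Therefore

$$\delta_{\mathrm Z}(\psi)\le\delta_{\mathrm Z}(\psi_1)+2z_*\delta/c\le(2+2z_*/c)\,\delta.\qquad∎$$

### A.4 Curves on Which Rényi Accounting Is Lossy

**Proof of Theorem 5.1.** Fix $n$ and $d>0$, and let $z\to\infty$. For $k=1,\dots,n$, put $\lambda_k=1+kd/z$ and $t_k=z^2/\lambda_k^2$. Define

$$\psi(t)=\min_k\Big(\frac{\lambda_kt}2+\frac{z^2}{2\lambda_k}\Big).$$

This curve is concave, $z_0=z$, and $\psi(t_k)=\lambda_kt_k$.

*The Brownian mechanism.* Substitute $t=z^2e^{-2r/z}$, and let $r_k=z\ln\lambda_k\to kd$. By (7), $z(t)=\min_kz\cosh((r-r_k)/z)$. For fixed $r$, we have $\lambda(t)\to1$, and $\kappa(1)=1/4$. The integrand of $e^{z^2/2}J$ with respect to $dr$ is at most $\sum_ke^{|r-r_k|}\varphi(r-r_k)$. By dominated convergence,

$$e^{z^2/2}J\to\frac14\int\max_k\varphi(r-kd)\,dr=\frac14\big[1+(n-1)(2\Phi(d/2)-1)\big].$$

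By Theorem 3.3(a), $\delta_{\mathrm B}\le(1+o(1))J\to0$.

*An ex-post zCDP mechanism.* Let $\Theta=\sum_{k\in\mathbb Z}e^{-k^2d^2/2}$, and fix $0<\vartheta<1/\Theta$. In Lemma A.2, take

$$x_k=\lambda_kt_k+y_{\lambda_k},\qquad q_k=\vartheta\exp(-z^2/2-\lambda_ky_{\lambda_k}).$$

Then

$$A(\lambda)=\vartheta\sum_k\exp\Big(-\frac{t_k(\lambda-\lambda_k)^2}2+(\lambda-\lambda_k)y_{\lambda_k}\Big).$$

With $\lambda=1+r/z$, this converges uniformly in $r$ to $\vartheta\sum_{k=1}^ne^{-(r-kd)^2/2}$. The corresponding sum over all $k\in\mathbb Z$ has positive Fourier coefficients, so its maximum is its value $\Theta$ at $r=0$. Hence $\sup A<1$ for large $z$, and Lemma A.2 gives

$$\delta_{\mathrm Z}\ge\vartheta e^{-z^2/2}\sum_k\kappa(\lambda_k)=(1+o(1))\,\frac{n\vartheta}4\,e^{-z^2/2}.$$

*The ratio.* We obtain

$$\liminf\frac{\delta_{\mathrm Z}}{\delta_{\mathrm B}}\ge\frac{n\vartheta}{1+(n-1)(2\Phi(d/2)-1)}.$$

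For $d=2.4$, we have $\Theta<1.1123$ and $2\Phi(1.2)-1<0.7699$. Their product is less than $0.8564<6/7$. Take $n$ large and $\vartheta$ close to $1/\Theta$. ∎

**Proof of Theorem 5.2.** Set

$$z=2/\eta^2,\qquad N=\lceil e^{z^2/2}/\eta\rceil,\qquad t_k=R^{2k}\quad(k=1,\dots,N),$$

where $R$ is large. Define $\psi$ by:

- $\psi(t)=z\sqrt{t_1}$ on $(0,t_1]$;
- $\psi(t)=z\sqrt{t_k}$ on $[t_{k-1}+1,t_k]$, for $2\le k\le N$;
- $\psi(t)=z\sqrt{t_N}+t$ for $t\ge t_N+1$.

Interpolate linearly in the gaps. The curve $\epsilon(t)=t/2+\psi(t)$ is continuous and increasing.

*The Brownian mechanism.* We have $g(x,t)\le\mathbb I_{x>\psi(t)}$. The reflection principle and the formula $\Pr(\exists t:W_t\ge a+t)=e^{-2a}$ give

$$\delta_{\mathrm B}\le2N\,\bar\Phi\Big(z\sqrt{t_1/(t_1+1)}\Big)+e^{-2z\sqrt{t_N}}.$$

As $R\to\infty$, the right side tends to $2N\bar\Phi(z)\le4/(\sqrt{2\pi}\,\eta z)<\eta$.

*An ex-post zCDP mechanism.* In Lemma A.2, take $q_k=q=(1-3\eta)/N$ and $x_k=z\sqrt{t_k}+\ln(1/\eta)$. The $k$th term of $A(\lambda)$ is $q\exp(v_kz_k-v_k^2/2)$, where $v_k=\lambda R^k$ and $z_k=z+R^{-k}\ln(1/\eta)$.

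At most one $v_k$ lies in $[R^{-1/2},R^{1/2})$. Its term is at most $qe^{z_1^2/2}$, which tends to $qe^{z^2/2}\le\eta$. For large $R$, every other term is at most $q\exp((z+1)R^{-1/2})$. Hence

$$\limsup_{R\to\infty}\ \sup_{\lambda\ge0}A(\lambda)\le\eta+Nq=1-2\eta.$$

For large $R$, Lemma A.2 therefore gives $\delta_{\mathrm Z}\ge(1-3\eta)(1-\eta)\ge1-4\eta$. ∎
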